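# An Eckart–Young Theorem for Cross-Concentrated Sampling: Hidden Convexity up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under uniform sampling, the expected loss of matrix completion is minimized by the truncated SVD. Under the Cross-Concentrated Sampling (CCS) model of Cai, Huang, Li and Needell, the expected loss involves only selected rows and columns. It can have spurious local minimizers, and its infimum need not be attained. We ask what replaces the Eckart–Young theorem for this loss. The answer is governed by one number $\gamma$, computed from the truncated CUR approximation, which equals $\sigma_{r+1}/\sigma_r$ when all rows and columns are selected. If $\gamma\le1$, an explicit change of variables gives a convex problem with the same optimal value. If $\gamma<1$, the best rank-$r$ fit exists and is unique, and an alternating eigenvector iteration converges to it at the rate $(1+\gamma^2)/2$ per half-step, whatever the dimensions, rank and condition number. The constant $1$ is optimal: the problem is NP-hard for $\gamma\le1+n^{-1/2}$. Finally, a spectral gap in the data matrix gives $\gamma<1$ for sufficiently large random CCS samples.

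## 1 Introduction

Matrix completion (MC) [1] fits a low-rank matrix to some observed entries of a matrix $X\in\mathbb R^{n\times n}$. Cai, Huang, Li and Needell [2] introduced *Cross-Concentrated Sampling* (CCS) for this task. One selects a row submatrix $R=[X]_{\mathcal I,:}$ and a column submatrix $C=[X]_{:,\mathcal J}$, which form a *cross* with intersection $U=[X]_{\mathcal I,\mathcal J}$. One then draws positions $\Omega_R$ in $R$ and $\Omega_C$ in $C$, uniformly with replacement, and considers

$$
\underset{\operatorname{rank}Z\le r}{\text{minimize}}\quad\langle\mathcal P_{\Omega_R\cup\Omega_C}(X-Z),\,X-Z\rangle. \tag{1}
$$

Here $\mathcal P_\Omega(X)=\sum_{(i,j)\in\Omega}X_{ij}e_ie_j^\top$, with repetitions counted. If both submatrices are observed at the rate $p$, the expected objective is $p\,\mathcal L(Z)$, where

$$
\mathcal L(Z)=\|R-[Z]_{\mathcal I,:}\|_F^2+\|C-[Z]_{:,\mathcal J}\|_F^2. \tag{2}
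$$

We write $\mathcal L_\star=\inf_{\operatorname{rank}Z\le r}\mathcal L(Z)$ and call a minimizer a *best fit*. Two known theorems identify the best fit in special cases.

**Theorem 1** ([3]). *The rank-$r$ truncated SVD $\mathcal H_r(X)$ minimizes $\|X-Z\|_F$ over $\operatorname{rank}Z\le r$. It is the only minimizer if $\sigma_{r+1}(X)<\sigma_r(X)$.*

**Theorem 2** ([4]). *If $\operatorname{rank}[Z]_{\mathcal I,\mathcal J}=\operatorname{rank}Z$, then $Z=[Z]_{:,\mathcal J}[Z]_{\mathcal I,\mathcal J}^\dagger[Z]_{\mathcal I,:}$.*

Theorem 1 applies when every row and column is selected. Theorem 2 applies when $X$ and $U$ both have rank $r$, which is the setting of the theory in [2]. However, the experiments in [2] also use proper crosses of images, ratings and networks, which are not exactly low-rank. Neither theorem then applies, and we are led to ask:

> For an arbitrary matrix $X$, when does the expected CCS loss have a unique best fit, and when can that fit be computed?

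The solver ICURC of [2] does not answer this question. If its sampling operators are replaced by their expectations, then with the recommended step sizes it returns

$$
X_0=C\,\mathcal H_r(U)^\dagger R. \tag{3}
$$

The ratio $\mathcal L(X_0)/\mathcal L_\star$ can be arbitrarily large (Example 1). Nevertheless, $X_0$ is the right place to start. We show that if $X_0$ has a spectral gap over its residual on both $R$ and $C$, then the optimal subspaces lie within $45^\circ$ of those of $X_0$. In suitable coordinates, the problem is convex on that entire region.

### 1.1 Related Work and Contributions

#### 1.1.1 CCS and CUR Approximation

For exactly low-rank incoherent matrices, [2] proves that $\mathcal O(r^2n\log^2n)$ CCS samples suffice for recovery. A recent extension treats corrupted tensors [5]. For approximately low-rank matrices, the errors of explicit estimators built from a fully observed cross, including (3), are studied in [6–8]. These are error bounds for given estimators, and they do not locate the minimizer of (2). The estimation of $\mathcal H_r(X)$ from entries sampled across the whole matrix is studied in [9].

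#### 1.1.2 Weighted Low-Rank Approximation

The closest earlier formulations are those of Wagner and Zuk [10], who pose least squares for row and column measurements, and of O'Connell and Lock [11]. The linked matrix factorization of [11] is, after rescaling, the subspace form of (2). It is computed there by alternating least squares, with a guarantee of descent but not of global optimality.

Low-rank approximation with arbitrary missing entries is NP-hard [12]. For weights with few distinct columns, such as ours, the $(1+\varepsilon)$-approximation algorithm of [13] takes time exponential in a polynomial of $r/\varepsilon$. The fast algorithm of [14] relaxes the rank constraint on its output. Convex relaxations can certify optimality after the fact, both for overlapping blocks [15] and for related trace problems [16]. Landscape theorems based on restricted isometry, such as [17], do not apply, because a proper cross misses some rank-one matrices entirely.

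Our proofs use several classical ideas. The coordinates come from the geometry of two subspaces [18], and the angle $45^\circ$ is that of the Davis–Kahan $\tan2\theta$ theorem [19]. Lemma 8 follows Ando's approach to Lieb's concavity theorem [20]. The qualitative part of Lemma 9 belongs to Lyapunov inertia theory [21, 22]. Its quantitative part is an inequality of Schwarz–Pick type, which we use in the manner of Earle and Hamilton [23].

#### 1.1.3 Contributions

All results are stated in terms of the *cross ratio* $\gamma$ defined in (4).

1. For $\gamma\le1$, we reduce the minimization of (2) exactly to a convex problem. For $\gamma<1$, the best fit exists and is unique (Theorem 4). This is our main result.
2. For $\gamma<1$, we prove that a simple non-convex solver converges to the best fit at a linear rate depending only on $\gamma$ (Theorem 7).
3. We show that the threshold $1$ cannot be raised, whether for tractability (Theorem 5) or for existence and uniqueness (Section 4).
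4. We show that random CCS samples inherit the spectral gap of $X$, so that the solver applies to partially observed crosses (Theorem 6).

### 1.2 Notation

We use $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, the pseudoinverse is $\dagger$, and the semidefinite order is $\preceq$. Projections are orthogonal, and $P^\perp=I-P$. A *reflection* is a symmetric matrix whose square is $I$. Table 1 lists the recurring symbols.

**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $B$, $D$ | the arms $[X]_{\mathcal I,\mathcal J^c}$ and $[X]_{\mathcal I^c,\mathcal J}$ of the cross |
| $P$, $Q$ | rank-$r$ projections on $\mathbb R^{\mathcal I}$ and $\mathbb R^{\mathcal J}$ |
| $P_0$, $Q_0$ | projections onto the column and row spaces of $\mathcal H_r(U)$ |
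| $S$, $T$ | the reflections $2P-I$ and $2Q-I$, with matching subscripts |

## 2 Proposed Formulation

We order the indices so that $R=\begin{bmatrix}U&B\end{bmatrix}$ and $C=\begin{bmatrix}U\\D\end{bmatrix}$. We make no assumption on the rank of $X$.

**Assumption 1.** The intersection satisfies $\operatorname{rank}U\ge r\ge1$. If $\sigma_r(U)=\sigma_{r+1}(U)$, any one truncated SVD of $U$ is fixed.

The selected rows and columns of $X_0$ are $P_0R$ and $CQ_0$. We compare each with its residual and define the *cross ratio*

$$
\gamma=\max\left\{\frac{\|P_0^\perp R\|_2}{\sigma_r(P_0R)},\ \frac{\|CQ_0^\perp\|_2}{\sigma_r(CQ_0)}\right\}. \tag{4}
$$

If all rows and columns are selected, then $\gamma=\sigma_{r+1}(X)/\sigma_r(X)$. If $X$ has rank $r$, then $\gamma=0$. Thus the condition $\gamma<1$ includes the settings of both Theorem 1 and Theorem 2.

**Remark 1.** With unequal observation rates $p_1,p_2$, the blocks $U,B,D$ have weights $p_1+p_2,p_1,p_2$ in the expected loss. Rescaling the columns in $\mathcal J^c$ and the rows in $\mathcal I^c$ preserves rank, and it turns any three positive weights into a multiple of $(2,1,1)$. Theorems 4 and 7 therefore cover all rates, and also the unweighted loss on the cross, with $\gamma$ computed after rescaling.

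We first eliminate everything except two subspaces. Define

$$
\ell(P,Q)=\|P^\perp R\|_F^2+\|CQ^\perp\|_F^2+\|PU-UQ\|_F^2 \tag{5}
$$

and

$$
Z(P,Q)=\begin{bmatrix}PUQ\\DQ\end{bmatrix}(PUQ)^\dagger\begin{bmatrix}PUQ&PB\end{bmatrix}.
$$

**Lemma 3.** *We have $\mathcal L_\star=\min_{P,Q}\ell(P,Q)$. If $\ell$ has a unique minimizer $(P_\star,Q_\star)$ and $P_\star UQ_\star$ has rank $r$, then $Z(P_\star,Q_\star)$ is the unique best fit.*

Next we choose coordinates for the subspaces. Let

$$
\mathcal B=\{\xi=\xi^\top:\ S_0\xi=-\xi S_0,\ \|\xi\|_2\le1\},\qquad
P(\xi)=\tfrac12\Big(I+S_0\sqrt{I-\xi^2}+\xi\Big). \tag{6}
$$

Define $\mathcal B'$ and $Q(\eta)$ in the same way from $T_0$. The set $\mathcal B$ is a copy of the spectral-norm unit ball of $(|\mathcal I|-r)\times r$ matrices. We will see that $\xi\mapsto P(\xi)$ is a bijection from $\mathcal B$ onto the rank-$r$ projections with $\|P-P_0\|_2\le1/\sqrt2$. These are the projections whose principal angles with $P_0$ are all at most $45^\circ$.

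### 2.1 Theoretical Results

We now state the main theorem. All proofs are in Section 5.

**Theorem 4.** *Suppose that Assumption 1 holds.*

1. *If $\gamma\le1$, the function $(\xi,\eta)\mapsto\ell(P(\xi),Q(\eta))$ is jointly convex on $\mathcal B\times\mathcal B'$, and its minimum is $\mathcal L_\star$.*
2. *If $\gamma<1$, then $\ell$ has exactly one minimizer $(P_\star,Q_\star)$ among all pairs of rank-$r$ projections. Both $\|P_\star-P_0\|_2$ and $\|Q_\star-Q_0\|_2$ are less than $1/\sqrt2$, and $X_\star=Z(P_\star,Q_\star)$ is the unique best fit.*

For $\gamma\le1$, every critical point of $\ell$ with all angles below $45^\circ$ is therefore a global minimizer. Moreover, given the SVD of $U$, the ellipsoid method [24] attains the loss $\mathcal L_\star+\varepsilon\mathcal L(0)$ in a number of operations polynomial in $n$ and $\log(1/\varepsilon)$. This holds for every rank and includes the endpoint $\gamma=1$.

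In view of [12], one expects hardness when $\gamma$ is unrestricted. The next theorem shows that it sets in immediately past this endpoint.

**Theorem 5.** *With $r$ part of the input, it is NP-hard to compute $\mathcal L_\star$ within additive error $1/n$. This holds even for matrices with entries in $\{0,1,\dots,n\}$ that satisfy Assumption 1 and $\gamma\le1+n^{-1/2}$.*

We now return to partial observations. Suppose that $|\mathcal I|=|\mathcal J|=m$ and $|\Omega_R|=|\Omega_C|=s$. The *sampled cross* $(\widehat R,\widehat C)$ is formed from the unbiased estimates

$$
\widehat U=\frac{mn}{2s}[\mathcal P_{\Omega_R\cup\Omega_C}(X)]_{\mathcal I,\mathcal J},\quad
\widehat B=\frac{mn}{s}[\mathcal P_{\Omega_R}(X)]_{\mathcal I,\mathcal J^c},\quad
\widehat D=\frac{mn}{s}[\mathcal P_{\Omega_C}(X)]_{\mathcal I^c,\mathcal J}. \tag{7}
$$

Let $\widehat\gamma$ be its cross ratio, which can be computed from the samples.

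**Theorem 6.** *There is an absolute constant $c$ with the following property. Let $1\le r<n$, $\sigma_r(X)>0$ and $0<\varepsilon<1$, and put $\nu=n^2\|X\|_\infty^2/\sigma_r^2(X)$. Let $\mathcal I,\mathcal J$ be independent uniformly random subsets of size $m$. If*

$$
m\ge c\,\nu\varepsilon^{-2}\log n,\qquad s\ge c\,\nu\varepsilon^{-2}n\log n,
$$

*then, with probability at least $1-n^{-2}$, both crosses satisfy Assumption 1 and*

$$
\max\{\gamma^2,\widehat\gamma^2\}\le\frac{\sigma_{r+1}^2(X)}{\sigma_r^2(X)}+\varepsilon. \tag{8}
$$

*On the same event, if the right side of (8) is less than $1$, the best fit $\widehat X_\star$ to the sampled cross satisfies*

$$
\sqrt{\frac{\mathcal L(\widehat X_\star)}{mn}}\le\sqrt{\frac{\mathcal L_\star}{mn}}+c\,\|X\|_\infty\sqrt{\frac{rn\log n}{s}}. \tag{9}
$$

The tail of $X$ need not be small. Any fixed ratio $\sigma_{r+1}(X)/\sigma_r(X)<1$ is enough, with $\mathcal O(\nu n\log n)$ samples. Unlike the recovery theorem in [2], the bound (9) concerns the loss on the cross and does not assert exact recovery.

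## 3 A Non-Convex Solver

When $\gamma<1$, no general convex solver is needed. For fixed $Q$, the minimizer of $\ell(\cdot,Q)$ is the projection onto the leading $r$ eigenvectors of $BB^\top+2UQU^\top$. The update of $Q$ is symmetric. Alternating these steps gives Algorithm 1. Iterations of this kind are standard for two-sided approximation [25]; what we add is the guarantee.

---

**Algorithm 1.** Alternating Cross Fitting

1. **Input:** the blocks $U,B,D$, or their estimates (7); the rank $r$.
2. Set $Q^{(0)}=Q_0$.
3. For $k=1,2,\dots$:
   - let $P^{(k)}$ project onto the leading $r$ eigenvectors of $BB^\top+2UQ^{(k-1)}U^\top$;
   - let $Q^{(k)}$ project onto the leading $r$ eigenvectors of $D^\top D+2U^\top P^{(k)}U$.
4. **Output:** the three CUR factors of $Z(P^{(k)},Q^{(k)})$.

---

**Theorem 7.** *Suppose that Assumption 1 holds and $\gamma<1$. Put $\rho=(1+\gamma^2)/2$. Start Algorithm 1 from any rank-$r$ projection with $\|Q^{(0)}-Q_0\|_2\le1/\sqrt2$. Then every step is uniquely defined, and for all $k\ge1$,*

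$$
\|P^{(k)}-P_\star\|_2\le\frac{2\rho^{2k-1}}{1-\gamma^2}\|Q^{(0)}-Q_\star\|_2,\qquad
\|Q^{(k)}-Q_\star\|_2\le\frac{2\rho^{2k}}{1-\gamma^2}\|Q^{(0)}-Q_\star\|_2.
$$

### 3.1 Efficient Implementation

Let $m=\max\{|\mathcal I|,|\mathcal J|\}$. The matrices $BB^\top$ and $D^\top D$ are formed once, at a cost of $\mathcal O(nm^2)$. Computing $\gamma$, or performing one iteration, then requires a constant number of products and spectral decompositions of order at most $m$. Counting each as $\mathcal O(m^3)$ flops, both projections reach accuracy $\varepsilon$ at a total cost of

$$
\mathcal O\Big(nm^2+\frac{m^3}{1-\gamma}\log\frac{2}{(1-\gamma)\varepsilon}\Big).
$$

No $n\times n$ matrix is formed. Since $\|Q^{(0)}-Q_\star\|_2\le1$, a sufficient number of iterations is known in advance.

## 4 Examples

The following exact computations show what the theorems add and where they stop.

**Example 1 (truncated CUR can be far from optimal).** Let $r=1$, $0<g<1$, $t>0$, and

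$$
X=\begin{bmatrix}1&0&t\\0&0&gt\\0&0&0\end{bmatrix},\qquad\mathcal I=\mathcal J=\{1,2\}.
$$

Then $\gamma<g$ and $\mathcal L(X_0)=g^2t^2$. The matrix $(1,g,0)^\top(1,0,t)$ has loss $2g^2$. Hence $\mathcal L(X_0)/\mathcal L_\star\ge t^2/2$, however small $g$ is.

**Example 2 (spurious minimizers and nonexistence).** Let $r=1$, $U=\operatorname{diag}(1,0)$ and $B=D^\top=(0,\gamma)^\top$ with $\gamma>0$. The cross ratio is $\gamma$. With $p=P_{11}$ and $q=Q_{11}$,

$$
\ell(P,Q)=2(1-pq)+\gamma^2(p+q).
$$

The point $p=q=0$ is always a strict local minimizer. For $\gamma<1$ it is not global, yet Algorithm 1 reaches it from every start with $q<\gamma^2/2$. Letting $\gamma\uparrow1$ shows that the radius $45^\circ$ in Theorem 7 is optimal.

For $\gamma>1$, this point is the only global minimizer. By (10) below, a best fit would have zero intersection and two nonzero arms. No rank-one matrix has this form, so no best fit exists.

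**Example 3 (nonuniqueness at the threshold).** Let $r<m$, $U=\operatorname{diag}(1,\dots,m)$ and $B=D=(m^2I-U^2)^{1/2}$. Then $\gamma=1$ and $\ell=2m^2(m-r)+\|PU-UQ\|_F^2$. Each of the $\binom mr$ diagonal choices $P=Q$ gives a different best fit.

**Example 4 (the rate).** Let $r=1$, $U=\operatorname{diag}(1,\gamma)$ with $\gamma<1$, and let both arms vanish. Each half-step multiplies the tangent of the angle to the optimum by $\gamma$. So $\rho$ cannot be replaced by a number below $\gamma$. Note that $\rho-\gamma=(1-\gamma)^2/2$.

## 5 Proofs

### 5.1 Proof of Lemma 3

We have

$$
\|U-PUQ\|_F^2=\|P^\perp U\|_F^2+\|PUQ^\perp\|_F^2=\|UQ^\perp\|_F^2+\|P^\perp UQ\|_F^2,
$$

and $PU-UQ=PUQ^\perp-P^\perp UQ$ is an orthogonal decomposition. Hence

$$
\ell(P,Q)=2\|U-PUQ\|_F^2+\|P^\perp B\|_F^2+\|DQ^\perp\|_F^2.
$$

Let $\operatorname{rank}Z\le r$, and denote its blocks on the cross by $Z_U,Z_B,Z_D$. Choose rank-$r$ projections with $P[Z]_{\mathcal I,:}=[Z]_{\mathcal I,:}$ and $[Z]_{:,\mathcal J}Q=[Z]_{:,\mathcal J}$. By Pythagoras,

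$$
\mathcal L(Z)=\ell(P,Q)+2\|Z_U-PUQ\|_F^2+\|Z_B-PB\|_F^2+\|Z_D-DQ\|_F^2. \tag{10}
$$

Thus $\mathcal L_\star\ge\min\ell$.

Conversely, fix $P,Q$ and let $V=PVQ$ have rank $r$. The matrix $\begin{bmatrix}V\\DQ\end{bmatrix}V^\dagger\begin{bmatrix}V&PB\end{bmatrix}$ has rank $r$ and blocks $V,PB,DQ$. Letting $V\to PUQ$ gives $\mathcal L_\star\le\ell(P,Q)$.

Under the additional hypotheses we may take $V=P_\star UQ_\star$, so $Z(P_\star,Q_\star)$ is a best fit. By (10), every best fit agrees with it on the cross. By Theorem 2, the two agree everywhere. ∎

### 5.2 Proof of Theorem 4

We need two lemmas. The first supplies the convexity.

**Lemma 8.** *On pairs of symmetric matrices with $\|\xi\|_2,\|\eta\|_2\le1$, the map*

$$
f(\xi,\eta)=\xi\otimes\eta+\sqrt{I-\xi^2}\otimes\sqrt{I-\eta^2}
$$

*is jointly concave in the semidefinite order.*

*Proof.* We use the extremal property of the matrix geometric mean [20]. If $A_1,A_2\succeq0$ commute, then $A_1^{1/2}A_2^{1/2}$ is the largest symmetric $Y$ for which $\begin{bmatrix}A_1&Y\\Y&A_2\end{bmatrix}\succeq0$.

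The matrices $a=\xi\otimes I$ and $b=I\otimes\eta$ commute. For symmetric $Y$, taking a Schur complement gives

$$
\begin{bmatrix}I&a&b\\a&I&Y\\b&Y&I\end{bmatrix}\succeq0
\iff
\begin{bmatrix}I-a^2&Y-ab\\Y-ab&I-b^2\end{bmatrix}\succeq0.
$$

So $f(\xi,\eta)$ is the largest $Y$ satisfying the left inequality. That matrix is affine in $(\xi,\eta,Y)$. A convex combination of values of $f$ is therefore feasible at the same combination of the arguments, and it is dominated by the value of $f$ there. ∎

For symmetric matrices of the appropriate sizes, put

$$
\mathcal K(M)=\tfrac12(S_0M+MS_0),\qquad\mathcal K'(M)=\tfrac12(T_0M+MT_0).
$$

The next lemma holds equally for $\mathcal K'$.

**Lemma 9.** *Let $M$ be symmetric with $\mathcal K(M)\succ0$.*

1. *The matrix $M$ is invertible and has exactly $r$ positive eigenvalues. The reflection $S=\operatorname{sign}M$ satisfies $\mathcal K(S)\succ0$.*
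2. *Let $\dot S$ be the derivative of $\operatorname{sign}$ at $M$ in a symmetric direction $\dot M$. If $\pm\dot M\preceq\epsilon\,\mathcal K(M)$, then $\pm\dot S\preceq\epsilon\,\mathcal K(S)$.*

*Proof.* Write $H=\mathcal K(M)$. If $Mv=0$, then $v^\top Hv=0$, so $M$ is invertible. Since $\mathcal K(S_0)=I$, the same holds along the segment from $S_0$ to $M$. Hence $M$ has the inertia of $S_0$.

Let $F_t=(M+\mathrm itI)^{-1}$, so that $F_t^*=F_{-t}$. By the spectral theorem, $\int_{-L}^LF_t\,dt\to\pi S$ as $L\to\infty$. Multiply the identity

$$
(M-\mathrm itI)S_0+S_0(M+\mathrm itI)=2H
$$

by $F_t^*$ on the left and $F_t$ on the right. This gives $S_0F_t+F_t^*S_0=2F_t^*HF_t$. Integrating,

$$
\mathcal K(S)=\frac1\pi\int_{\mathbb R}F_t^*HF_t\,dt\succ0. \tag{11}
$$

Differentiating the integral for $S$ gives the absolutely convergent formula $\dot S=-\frac1\pi\int_{\mathbb R}F_t\dot MF_t\,dt$. The hypothesis says that $\|H^{-1/2}\dot MH^{-1/2}\|_2\le\epsilon$. For real $v$, Cauchy–Schwarz and (11) now yield

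$$
|v^\top\dot Sv|\le\frac\epsilon\pi\int_{\mathbb R}\|H^{1/2}F_{-t}v\|\,\|H^{1/2}F_tv\|\,dt\le\epsilon\,v^\top\mathcal K(S)v.\qquad∎
$$

*Proof of Theorem 4.* We use $\gamma$ only as an upper bound for the two ratios in (4), so we may assume $0<\gamma\le1$.

**Step 1: the role of $\gamma$.** Put

$$
\omega=\frac{1-\gamma^2}{1+\gamma^2},\qquad\alpha=\sigma_r^2(P_0R),\qquad\tau=(1-\omega)\alpha=(1+\omega)\gamma^2\alpha.
$$

Define $G=RR^\top-\tau I$ and $W=\mathcal K(G)$. Let $A_1,A_2$ be the diagonal blocks of $RR^\top$ on the ranges of $P_0,P_0^\perp$. Then $A_1\succeq\alpha I$ and $A_2\preceq\gamma^2\alpha I$, so

$$
W=(A_1-\tau I)\oplus(\tau I-A_2)\succeq\omega\,(A_1\oplus\gamma^2\alpha I)\succeq\omega\,UU^\top. \tag{12}
$$

The last inequality holds because $UU^\top$ is block diagonal and $UU^\top\preceq RR^\top$. Thus $W\succeq0$, and $W\succ0$ if $\gamma<1$.

Define $G'=C^\top C-\tau'I$ and $W'=\mathcal K'(G')$ in the same way from $\alpha'=\sigma_r^2(CQ_0)$. They have the same properties, with $W'\succeq\omega\,U^\top U$.

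The traces of $S$ and $T$ are fixed. Expanding (5) therefore gives

$$
\ell(P,Q)=\text{constant}-\tfrac12\Phi(S,T),\qquad
\Phi(S,T)=\langle G,S\rangle+\langle G',T\rangle+\operatorname{tr}(SUTU^\top). \tag{13}
$$

**Step 2: coordinates.** Split any $S=2P-I$ into the parts that commute and anticommute with $S_0$:

$$
S=S_0K+\xi,\qquad K=\mathcal K(S),\qquad\xi=\tfrac12(S-S_0SS_0).
$$

The commuting part of the equation $S^2=I$ reads $K^2+\xi^2=I$. Hence $\xi\in\mathcal B$ and $|K|=\sqrt{I-\xi^2}$.

Conversely, let $\xi\in\mathcal B$. The matrix $\sqrt{I-\xi^2}$ commutes with both $S_0$ and $\xi$, so $S_0\sqrt{I-\xi^2}+\xi$ is a reflection. Its trace is an integer depending continuously on $\xi$, and so it equals $\operatorname{tr}S_0$. Thus $P(\xi)$ is a rank-$r$ projection. Also

$$
K=I-2(P-P_0)^2. \tag{14}
$$

The projections $P(\xi)$ are exactly those with $K\succeq0$, which proves the bijection stated after (6).

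Write $T=T_0K'+\eta$ in the same way. Since $S_0U=UT_0$, the commuting and anticommuting parts of $UTU^\top$ are $S_0UK'U^\top$ and $U\eta U^\top$. Parts of opposite types are orthogonal. Therefore

$$
\Phi=\langle G,\xi\rangle+\langle G',\eta\rangle+\langle W,K\rangle+\langle W',K'\rangle
+\operatorname{tr}(KUK'U^\top)+\operatorname{tr}(\xi U\eta U^\top). \tag{15}
$$

**Step 3: reduction to angles at most $45^\circ$.** Replace an arbitrary pair $(P,Q)$ by $(P(\xi),Q(\eta))$. This keeps $\xi,\eta$ and replaces $K,K'$ by $|K|,|K'|$. Write $K=K_+-K_-$ for the decomposition into positive and negative parts, and likewise for $K'$. By (15), $\Phi$ increases by

$$
2\langle W,K_-\rangle+2\langle W',K'_-\rangle
+2\operatorname{tr}(K_+UK'_-U^\top)+2\operatorname{tr}(K_-UK'_+U^\top). \tag{16}
$$

Each term is an inner product of positive semidefinite matrices, and so it is nonnegative. Hence the minimum of $\ell(P(\xi),Q(\eta))$ is $\min\ell=\mathcal L_\star$.

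**Step 4: convexity.** Substitute $K=\sqrt{I-\xi^2}$ and $K'=\sqrt{I-\eta^2}$ in (15). The first two terms are linear. Lemma 8 with $\eta=0$ shows that $\sqrt{I-\xi^2}$ is concave. Since $W,W'\succeq0$, the next two terms are concave. The last two terms sum to $u^\top f(\xi,\eta)u$, where $u$ lists the entries of $U$ row by row. This sum is concave by Lemma 8, and part 1 follows.

**Step 5: uniqueness of the subspaces.** Let $\gamma<1$, and choose $w>0$ with $W,W'\succeq wI$. The quantity (16) is positive unless $K,K'\succeq0$. So every minimizer of $\ell$ has the form $(P(\xi),Q(\eta))$.

The function $\sqrt{1-x^2}+x^2/2$ is concave on $[-1,1]$, and the trace of a concave function of a symmetric matrix is concave. Writing $W=(W-wI)+wI$, and likewise for $W'$, we see that $\Phi+\frac w2(\|\xi\|_F^2+\|\eta\|_F^2)$ is still concave. Thus $\Phi$ has a unique maximizer $(S_\star,T_\star)$.

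For every symmetric $T$, the relation $S_0U=UT_0$ gives

$$
\mathcal K(G+UTU^\top)=W+U\mathcal K'(T)U^\top. \tag{17}
$$

If $\mathcal K'(T)\succeq0$, Lemma 9 shows that $G+UTU^\top$ is invertible with exactly $r$ positive eigenvalues. Its sign is then the unique maximizer of $\Phi(\cdot,T)$. The same holds with the roles reversed, so

$$
S_\star=\operatorname{sign}(G+UT_\star U^\top),\qquad T_\star=\operatorname{sign}(G'+U^\top S_\star U). \tag{18}
$$

Lemma 9 now gives $\mathcal K(S_\star)\succ0$ and $\mathcal K'(T_\star)\succ0$. By (14), these are the asserted strict bounds on the distances to $P_0$ and $Q_0$.

**Step 6: existence of the best fit.** Suppose that $v\ne0$, $Q_\star v=v$ and $P_\star Uv=0$. Then $v^\top T_0v=v^\top\mathcal K'(T_\star)v>0$. For $z=Uv$, it follows that

$$
z^\top S_0z=\|UQ_0v\|^2-\|UQ_0^\perp v\|^2\ge\sigma_r^2(U)\,v^\top T_0v>0.
$$

But $S_\star z=-z$ gives $z^\top S_0z=-z^\top\mathcal K(S_\star)z\le0$, a contradiction. Hence $P_\star UQ_\star$ has rank $r$, and Lemma 3 completes the proof. ∎

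**Remark 2.** Part 1 uses only $W,W'\succeq0$. If $\gamma>1$, one can restore this property, with $\tau=\gamma^2\alpha$ and $\tau'=\gamma^2\alpha'$, by adding $(\gamma^2-1)\alpha P_0$ to $RR^\top$ and $(\gamma^2-1)\alpha'Q_0$ to $C^\top C$. This increases $\ell$ by an amount between $0$ and $(\gamma^2-1)r(\alpha+\alpha')\le(\gamma^2-1)\mathcal L(0)$. The modified convex problem therefore approximates $\mathcal L_\star$ within $(\gamma^2-1)\mathcal L(0)$.

### 5.3 Proof of Theorem 5

It is NP-hard to find the minimum number $u$ of edges of a simple graph that a bipartition leaves uncut [26]. By taking two disjoint copies of the graph, we may assume that it has an even number $m$ of vertices and a balanced optimal bipartition. Let $A$ be its adjacency matrix.

**The instance.** Put

$$
r=m/2,\qquad h=16m^6,\qquad\lambda=(4h+2)m^2,
$$

$$
U=2\sqrt h\operatorname{diag}(1,\dots,m),\qquad E_{ij}=2|i-j|A_{ij}.
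$$

The row sums of $E$ are at most $2m^2$. Let the columns of $B$ consist of $E_{ij}$ copies of $e_i+e_j$ for each $i<j$, and $\lambda-4hi^2-\sum_jE_{ij}\ge0$ copies of $e_i$ for each $i$. Set $X=\begin{bmatrix}U&B\\B^\top&0\end{bmatrix}$. Then

$$
RR^\top=C^\top C=\lambda I+E.
$$

Counting the copies of $e_1$ gives $n\ge4h$, while $n\le m+\operatorname{tr}(BB^\top)\le\lambda m\le4h^2$. So the instance has polynomial size, and its entries are integers in $[0,n]$. Moreover,

$$
\gamma^2\le\frac{\lambda+2m^2}{\lambda-2m^2}=1+\frac1h,
$$

which gives $\gamma\le1+1/(2h)\le1+n^{-1/2}$.

Let $M=(S+T)/2$ and $N=(S-T)/2$. Since $S$ and $T$ have trace zero, the first two terms of (5) sum to $\lambda m-\langle E,M\rangle$. The $(i,j)$ entry of $PU-UQ$ is $\sqrt h\,((j-i)M_{ij}+(i+j)N_{ij})$. In the sum of squares, the mixed terms cancel between $(i,j)$ and $(j,i)$. Completing the square gives

$$
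\ell=\lambda m+\frac{\Psi-\|A\|_F^2}{h},\qquad
\Psi=\sum_{i,j}\big(h|i-j|M_{ij}-A_{ij}\big)^2+h^2\sum_{i,j}(i+j)^2N_{ij}^2.
$$

We claim that $|\min\Psi-2u|\le1/2$. An estimate of $\mathcal L_\star$ within $1/n\le1/(4h)$ then determines the even integer $2u$ within $3/4$, which proves the theorem.

**Upper bound.** Let $y\in\{\pm1\}^m$ describe a balanced optimal bipartition. Put $\xi_{ij}=A_{ij}/(h|i-j|)$ if $y_i\ne y_j$, and $\xi_{ij}=0$ otherwise. Then $\|\xi\|_2\le m/h$, and $\xi$ anticommutes with $\operatorname{diag}(y)$. As in Step 2 above,

$$
S=T=\operatorname{diag}(y)\sqrt{I-\xi^2}+\xi
$$

is a reflection of trace zero. Here $N=0$, and the terms with $i=j$ or $y_i\ne y_j$ vanish. For the other terms, $|M_{ij}|\le\|\xi\|_2^2\le m^2/h^2$, so each is at most $A_{ij}+3m^3/h$. Hence $\Psi\le2u+3m^5/h\le2u+1/2$.

**Lower bound.** Since $2u\le m^2$, we may assume $\Psi\le m^2$. Then $|M_{ij}|\le(m+1)/h$ for $i\ne j$, and $|N_{ij}|\le m/(2h)$ for all $i,j$. Thus the off-diagonal entries of $S$ and $T$ have absolute value at most $2m/h$.

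The rows of a reflection are unit vectors, so $|S_{ii}|,|T_{ii}|\ge1/2$. Also $|S_{ii}-T_{ii}|\le m/h<1$, so these entries have a common sign $y_i$. For $i\ne j$, the equation $S^2=I$ gives

$$
(S_{ii}+S_{jj})S_{ij}=-\sum_{k\ne i,j}S_{ik}S_{kj}.
$$

If $y_i=y_j$, it follows that $|S_{ij}|\le4m^3/h^2$, and likewise for $T$. Hence $h|i-j||M_{ij}|\le4m^4/h$ on every edge that $y$ leaves uncut. There are at least $u$ such edges, so

$$
\Psi\ge2u\,(1-4m^4/h)^2\ge2u-8m^6/h=2u-\tfrac12.\qquad∎
$$

### 5.4 Proof of Theorem 6

We use two matrix concentration inequalities.

- *Bernstein* [27]. Let $Y_k$ be independent centered $d_1\times d_2$ matrices with $\|Y_k\|_2\le L$. Suppose that $\sum\mathbb EY_kY_k^\top$ and $\sum\mathbb EY_k^\top Y_k$ have norm at most $v$. Then $\|\sum Y_k\|_2\ge t$ with probability at most $(d_1+d_2)\exp(-t^2/(2v+2Lt/3))$.
- *Chernoff* [28]. Suppose that a finite family of $d\times d$ positive semidefinite matrices of norm at most $L$ has mean $I$. For $0<\delta<1$, the mean of $m$ members drawn without replacement lies between $(1-\delta)I$ and $(1+\delta)I$, except with probability at most $2d\exp(-\delta^2m/(3L))$.

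Normalize $\|X\|_\infty=1$. Put $a=\sigma_r(X)/n=\nu^{-1/2}\le1$ and $\zeta=\sqrt{n\log n/s}$. Let $\delta$ be a sufficiently small absolute multiple of $\varepsilon$. For large $c$ we have $\zeta\le\delta a$, and the finitely many events below hold together with probability at least $1-n^{-2}$. All implied constants are absolute.

**Sampling the entries.** After centering, each summand in (7) has norm at most $2mn/s$. We may take $v=mn^2/s$ for the arms and $v=m^2n/s$ for the intersection. Bernstein's inequality gives

$$
\|\widehat U-U\|_2=\mathcal O(m\zeta),\qquad
\|\widehat R-R\|_2+\|\widehat C-C\|_2=\mathcal O(\sqrt{mn}\,\zeta). \tag{19}
$$

**Sampling the indices.** For positive semidefinite matrices, write $\Gamma\approx\Gamma'$ if $\Gamma+a^2I$ and $\Gamma'+a^2I$ agree within a factor $1+\mathcal O(\delta)$ in the semidefinite order.

Suppose that $\Gamma$ is the mean of $v_jv_j^\top$ over vectors with $\|v_j\|\le1$. The matrices

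$$
(\Gamma+a^2I)^{-1/2}(v_jv_j^\top+a^2I)(\Gamma+a^2I)^{-1/2}
$$

have mean $I$ and norm at most $1+\nu$. By Chernoff's inequality, the mean of $v_jv_j^\top$ over $m$ random indices is $\approx\Gamma$. We apply this to the rows of $X/\sqrt n$ and then, given $\mathcal I$, to the columns of $R/\sqrt m$. We obtain

$$
\frac{R^\top R}{mn}\approx\frac{X^\top X}{n^2},\qquad
\frac{\widehat U\widehat U^\top}{m^2}\approx\frac{UU^\top}{m^2}\approx\frac{RR^\top}{mn}\approx\frac{\widehat R\widehat R^\top}{mn}. \tag{20}
$$

The two relations involving hats follow from (19). Indeed, for a unit vector $x$, perturbing a matrix $Y$ by $\mathcal O(\delta a)$ in norm changes $(\|Y^\top x\|^2+a^2)^{1/2}\ge a$ by $\mathcal O(\delta a)$.

**The cross ratios.** By (20) and the min–max principle,

$$
\sigma_i^2(\widehat U)/m^2=\sigma_i^2(X)/n^2+\mathcal O(\delta a^2)\qquad(i=r,r+1).
$$

In particular, $\operatorname{rank}\widehat U\ge r$. Let $x$ be a unit vector. If $x$ lies in the leading left singular space of $\widehat U$, then (20) gives

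$$
\|\widehat R^\top x\|^2/(mn)\ge(1-\mathcal O(\delta))a^2.
$$

If $x$ is orthogonal to that space, it gives

$$
\|\widehat R^\top x\|^2/(mn)\le\sigma_{r+1}^2(X)/n^2+\mathcal O(\delta a^2).
$$

The same argument applies to the columns and to the cross without hats. This proves (8).

**The loss.** If the right side of (8) is less than $1$, both best fits exist by Theorem 4. Their difference $\Delta=\widehat X_\star-X_\star$ has rank at most $2r$. Optimality of $\widehat X_\star$ on the sampled cross, together with (19), gives

$$
\begin{aligned}
\mathcal L(\widehat X_\star)-\mathcal L_\star
&\le2\langle\widehat R-R,[\Delta]_{\mathcal I,:}\rangle+2\langle\widehat C-C,[\Delta]_{:,\mathcal J}\rangle\\
&\le\mathcal O(\zeta\sqrt{rmn})\big(\|[\Delta]_{\mathcal I,:}\|_F^2+\|[\Delta]_{:,\mathcal J}\|_F^2\big)^{1/2}\\
&\le\mathcal O(\zeta\sqrt{rmn})\big(\mathcal L(\widehat X_\star)^{1/2}+\mathcal L_\star^{1/2}\big).
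\end{aligned}
$$

If the last factor is zero, (9) is immediate. Otherwise, dividing by it gives (9). ∎

### 5.5 Proof of Theorem 7

We keep the notation of Section 5.2 and assume $\gamma>0$. The case $\gamma=0$ follows by using a positive upper bound and letting it tend to zero. Note that $\rho=1/(1+\omega)$.

We have $BB^\top+2UQU^\top=G+UTU^\top+\tau I$. By (14), (17), Lemma 9 and induction, Algorithm 1 is therefore the uniquely defined iteration

$$
S^{(k)}=\operatorname{sign}(G+UT^{(k-1)}U^\top),\qquad
T^{(k)}=\operatorname{sign}(G'+U^\top S^{(k)}U). \tag{21}
$$

This iteration can be started from any symmetric $T$ with $\mathcal K'(T)\succeq0$, whether or not $T$ is a reflection. Start it from

$$
(1-\theta)T_\star+\theta T^{(0)},\qquad0\le\theta\le1.
$$

All iterates depend smoothly on $\theta$, and a dot denotes the derivative in $\theta$. At $\theta=0$, the iterates equal $S_\star,T_\star$ by (18).

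Put $d=\|T^{(0)}-T_\star\|_2$. Let $M$ be the argument of the first sign in (21), for $k=1$. By (12) and (17),

$$
\pm\dot M\preceq d\,UU^\top\preceq(d/\omega)\,\mathcal K(M).
$$

Lemma 9 gives $\pm\dot S^{(1)}\preceq(d/\omega)\,\mathcal K(S^{(1)})$.

Now suppose that an iterate $S$ satisfies $\pm\dot S\preceq\epsilon\,\mathcal K(S)$, and let $M'=G'+U^\top SU$. Since $0\preceq\mathcal K(S)\preceq I$ and $W'\succeq\omega\,U^\top U$,

$$
\mathcal K'(M')=W'+U^\top\mathcal K(S)U\succeq(1+\omega)\,U^\top\mathcal K(S)U.
$$

Hence $\pm\dot M'\preceq\rho\epsilon\,\mathcal K'(M')$. By Lemma 9, the next iterate $T$ satisfies $\pm\dot T\preceq\rho\epsilon\,\mathcal K'(T)$. The other half-step is symmetric. By induction,

$$
\|\dot S^{(k)}\|_2\le\rho^{2k-2}d/\omega,\qquad\|\dot T^{(k)}\|_2\le\rho^{2k-1}d/\omega.
$$

Integrate over $\theta\in[0,1]$. Since $1/\omega=2\rho/(1-\gamma^2)$, and differences of reflections are twice the differences of their projections, the stated bounds follow. ∎

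## 6 Conclusion and Future Directions

The Eckart–Young gap condition extends from a full matrix to a cross. When $\gamma<1$, the expected CCS loss has a unique best rank-$r$ fit. Alternating eigenvector steps started from the truncated CUR approximation find it, even in the presence of spurious local minimizers. The problem remains convex in the coordinates (6) at $\gamma=1$, and it is NP-hard just beyond.

Three questions remain open. First, Theorem 6 fits the rescaled samples (7), and it says nothing about the global minimizer of the sampled objective (1). Second, the threshold is sharp in the worst case, but random instances may remain tractable above it. Third, our argument relies on the identity $S_0U=UT_0$ supplied by the SVD. An extension to tensor crosses would need a substitute for it.
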